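# On the High-SNR Capacity of Gaussian Multihop Virtual Full-Duplex Relay Channels with Moderate Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multihop virtual full-duplex relay channel has $K$ relay stages, each made of two half-duplex relays that take turns and interfere with each other. We consider the Gaussian channel under this alternating schedule. When all hops have the same SNR and the interference is *moderate* ($1\ll\mathsf{INR}\ll\mathsf{SNR}$), the mixed scheme of Hong, Marić, Hui and Caire with Gaussian codebooks is $\log(K+1)$ bits below the cut-set bound at high SNR. We show that in this regime the capacity itself is asymptotically between $1-1/K$ and $1$ bit below the cut-set bound. Hence the capacity of a long network is $\log\mathsf{SNR}-1$, up to a term that vanishes as $K$, $\mathsf{INR}$ and $\mathsf{SNR}/\mathsf{INR}$ grow. For three hops, we derive a rate that is achievable for all channel gains and is asymptotically optimal under moderate interference. It follows that the worst-case gap to the cut-set bound for three hops is exactly $\log\frac{1+\sqrt5}{2}\approx0.694$ bits.

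**Index Terms**—Multihop relay networks, successive relaying, interference neutralization, lattice codes, entropy power inequality.

## I. Introduction

Two half-duplex relays can imitate a full-duplex relay if one listens while the other transmits. The price is that the listening relay also hears its partner. With one relay stage this costs nothing, since the source knows the interference and can use dirty paper coding (DPC); see [2]. With more stages, the interference is in general unknown to both ends of the hop that it affects.

General schemes such as quantize-map-and-forward (QMF) [3] and noisy network coding [4] approach the cut-set bound of this network within a gap linear in the number of stages $K$. Better quantization levels make the gap logarithmic [2], [5]. Compute-and-forward [7] was used in [2] to obtain rates independent of $K$, but its guarantee deteriorates when the inter-relay link is much weaker than the direct link. Hong, Marić, Hui and Caire [1] let each relay choose between decode-and-forward (DF) and QMF, with rate-splitting, and derived the resulting rate region. Related schemes for several sources appear in [6]. When the interference is well above the noise and well below the signal, a DF relay is very costly, and the Gaussian rate of [1] reduces at high SNR to that of QMF. The cut-set bound is known to be loose for some Gaussian relay channels [11], [12], but we know of no published improvement of it for the present network.

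In this paper, we improve the rates of [1] for Gaussian channels and prove converses that match them asymptotically:

1. Under moderate interference, we give a scheme whose rate is limited by the noise of only two consecutive hops. For equal SNRs it loses one bit at high SNR, uniformly in $K$.
2. Under moderate interference and equal (or alternating) SNRs, no code is asymptotically better than this scheme by more than $1/K$ bit.
3. For $K=2$, we give a rate that is valid for all gains. Under moderate interference it equals the capacity up to a vanishing term.

The first scheme combines interference neutralization [8], [9] with compute-and-forward and the power back-off of [2]. The three-hop scheme builds on Song and Devroye [10], who treated two-hop networks with interference known at one terminal. The converse combines a variant of Courtade's strong entropy power inequality [13] with a dependence balance argument in the manner of Hekstra and Willems [15].

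## II. Network Model

We use the Gaussian model of [1, Sec. IV]. Transmission lasts $N$ slots of $n$ channel uses. Stage $0$ is the source and stage $K+1$ is the destination. Let $X_k[t]\in\mathbb C^n$ be the signal of the relay of stage $k$ that transmits in slot $t$. The other relay of that stage receives
$$Y_k[t]=f_kX_{k-1}[t]+g_kX_k[t]+Z_k[t],\qquad 1\le k\le K+1,$$
where $g_{K+1}=0$ and the noise entries are i.i.d. $\mathcal{CN}(0,1)$. The gains are known to all nodes. We write $\mathsf{SNR}_k=|f_k|^2>0$ and $\mathsf{INR}_k=|g_k|^2$.

The two relays exchange roles after every slot. Thus, for $1\le k\le K$, the signal $X_k[t]$ is an arbitrary function of $Y_k[t-1],Y_k[t-3],\ldots$. The source signal is a function of a uniform message $W$. The power constraint is $\sum_t\mathbb E\|X_k[t]\|^2\le nN$. Our schemes satisfy the stronger constraint $\mathbb E\|X_k[t]\|^2\le n$ in every slot.

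The capacity $C$ is the supremum of achievable rates per channel use. A rate pair $(r_1/2,r_2/2)$ of [1] corresponds to the rate $(r_1+r_2)/2$. The cut-set bound is $C\le\min_k\log(1+\mathsf{SNR}_k)$. Logarithms are to base 2, and $H_2$ is the binary entropy function.

## III. Main Results

**Definition 1.** Let $S=\min_k\mathsf{SNR}_k$. The interference is *$\epsilon$-moderate* if, for $1\le k\le K$,
$$\epsilon^{-3}\,\frac{\mathsf{SNR}_k}{S}\le\mathsf{INR}_k\le\epsilon^3\min\{\mathsf{SNR}_k,\mathsf{SNR}_{k+1}\}.$$

This forces $S\ge\epsilon^{-6}$, so it is a high-SNR condition. The interference levels may differ from stage to stage. Throughout, $\epsilon$ is below a sufficiently small absolute constant. The constants in $O(\epsilon)$ are absolute, and in particular do not depend on $K$ or on the gains.

With the convention $\mathsf{SNR}_{K+2}=\infty$, define
$$\rho=\min_{k\ \mathrm{odd},\ k\le K+1}\left(\frac1{\mathsf{SNR}_k}+\frac1{\mathsf{SNR}_{k+1}}\right)^{-1}.$$

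**Theorem 1.** For a $(K+1)$-hop Gaussian virtual full-duplex relay channel with $\epsilon$-moderate interference,
$$C\ge\log\rho-O(\epsilon).$$

*Proof:* See Section III-A.

**Theorem 2.** Suppose that the interference is $\epsilon$-moderate and that $\mathsf{SNR}_k$ depends only on the parity of $k$. Then
$$C\le\log\rho+\frac1K+O(\epsilon).$$

*Proof:* See Sections III-B and III-C.

**Theorem 3.** Let $K=2$ and $A_k=1+\mathsf{SNR}_k$. Let $\rho^*$ be the largest $x\le\min\{A_1,A_3\}$ such that
$$\frac{x}{A_2}+\frac{x^2}{A_1A_3}\le1.$$
Then $C\ge\log\rho^*$ for all channel gains. If the interference is $\epsilon$-moderate, then also $C\le\log\rho^*+O(\epsilon)$.

*Proof:* See Section III-D.

**Remark 1.** Let $\phi=(1+\sqrt5)/2$. Since $\phi^{-1}+\phi^{-2}=1$, we have $\rho^*\ge\min_kA_k/\phi$, with equality when the $A_k$ are equal. So for three hops, the supremum over all gains of the gap between the cut-set bound and the capacity is exactly $\log\phi$.

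We use the following facts on lattices in $\mathbb C^n\cong\mathbb R^{2n}$. Consider a sequence of lattices whose Voronoi regions have volume $(\pi eD)^n2^{o(n)}$. Call it *$D$-covering* if the covering radius is at most $\sqrt{nD}$. Call it *$D$-decodable* if, for each $\sigma^2<D$, a $\mathcal{CN}(0,\sigma^2I)$ vector leaves the interior of the Voronoi region with exponentially small probability.

- For every $D>0$, some sequence has both properties [16].
- For every $R>0$, there are nested sequences $\Lambda_c\subset\Lambda$ such that $\Lambda_c$ is $1$-covering and $\Lambda$ is $2^{-R}$-decodable [17].

### A. Proof of Theorem 1

We group the stages into pairs $(k,k+1)$ with $k$ odd. The first stage of a pair amplifies and forwards. The second chooses its codewords so that the two interference terms add up to approximately a lattice point. It can then remove the noise of both hops.

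**Codebook generation:** By Ingham's bound on prime gaps [19], and since $\rho\ge S/2\ge\epsilon^{-6}/2$, there is a prime $Q$ with
$$(1-O(\epsilon))\sqrt\rho\le Q\le(1-7\epsilon)\sqrt\rho.$$
Let $\Lambda$ be $Q^{-2}$-covering and $Q^{-2}$-decodable, with closed Voronoi region $\mathcal V$ and nearest-point map $\mathsf q$. Let $\mathcal C\subset\Lambda\cap Q\mathcal V$ be a set of representatives of $\Lambda/Q\Lambda\cong\mathbb F_Q^{2n}$. It has rate $2\log Q$, and its words have norm at most $\sqrt n$. Definition 1 gives
$$\frac{2}{\epsilon Q}\le\left|\frac{g_k}{f_k}\right|\le\epsilon,\qquad 1\le k\le K.\tag{1}$$

**Encoding:** All signals and noises are set to zero for $t\le0$. Suppose that stage $k-1$ sends $b\,x[t]$, where $x[t]\in\mathcal C$ and $1-\epsilon\le|b|\le1$. For the source, $b=1$ and $x[t]$ is the $t$-th message.

Stage $k$ sends $X_k[t+1]=\beta Y_k[t]/f_k$. By (1), we can choose $\beta\in\mathbb C$ with $1-3\epsilon\le|\beta|\le1-2\epsilon$ such that
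$$\mu:=\frac{\beta g_k}{f_k}=\frac aQ,\qquad a\in\{1,\ldots,Q-1\}.$$
Note that $\mu\le\epsilon$. The power constraint follows by induction on $t$ from Minkowski's inequality, because $|\beta|(1+\epsilon+\mathsf{SNR}_k^{-1/2})\le1$.

Stage $k+1$ sends $b'x'[t]$ with $x'[t]\in\mathcal C$. By (1), we can choose $b'$ with $1-\epsilon\le|b'|\le1$ such that
$$\mu':=\frac{g_{k+1}b'}{f_{k+1}\beta b}=\frac{a'}Q,\qquad a'\in\mathbb Z\setminus Q\mathbb Z.$$
Put
$$\xi=\frac{X_k}{\beta b},\qquad y=\frac{Y_{k+1}}{f_{k+1}\beta b},\qquad z=\frac{Z_k}{f_kb},\qquad z'=\frac{Z_{k+1}}{f_{k+1}\beta b}.$$
Then
$$\xi[t+1]=x[t]+\mu\xi[t]+z[t],\qquad y[t]=\xi[t]+\mu'x'[t]+z'[t].\tag{2}$$

The relay of stage $k+1$ that listens in slot $t$ knows $x'[t-1]$, which it sent itself. It computes the lattice point
$$v[t]=\mathsf q\big(y[t]+\mu\mu'x'[t-1]\big)-\mathsf q\big(\mu\mu'x'[t-1]\big).$$
It then selects the word $x'[t+1]\in\mathcal C$ for which $a'x'[t+1]+av[t]\in Q\Lambda$. This word exists and is unique because $a'$ is invertible modulo $Q$. By construction,
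$$\lambda[t+1]:=\mu'x'[t+1]+\mu v[t]\in\Lambda,\qquad y[t]-v[t]\in2\mathcal V.$$

**Decoding:** Eliminating $\xi$ from (2) gives
$$y[t+1]+\mu\mu'x'[t]=x[t]+\lambda[t+1]+\mu\,(y[t]-v[t])+\zeta[t],\tag{3}$$
where $\zeta[t]=z[t]+z'[t+1]-\mu z'[t]$. The entries of $\zeta[t]$ are i.i.d. Gaussian, with variance at most
$$\frac{1+\epsilon^2}{(1-\epsilon)^2(1-3\epsilon)^2\rho}\le\frac1{(1-5\epsilon)^2\rho}<\frac{(1-2\epsilon)^2}{Q^2}.$$
Fix $N$ and let $n\to\infty$. With probability tending to one, $\zeta[t]$ lies in the interior of $(1-2\epsilon)\mathcal V$ for all slots and all pairs. We also have $\mu(y[t]-v[t])\in2\epsilon\mathcal V$, and $\mathcal V$ is convex. On this event, therefore, the lattice point nearest to (3) is $x[t]+\lambda[t+1]$, and
$$v[t+1]=x[t]+\lambda[t+1]-\mathsf q(\mu\mu'x'[t]).$$
By induction, $v[t]$, $x'[t+1]$ and $\lambda[t+1]$ are fixed functions of $x[1],\ldots,x[t-1]$. Hence, for a fixed function $F_t$,
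$$x'[t+2]\equiv-(a')^{-1}a\,x[t]+F_t(x[1],\ldots,x[t-1])\pmod{Q\Lambda}.$$
Since $a\not\equiv0\pmod Q$, the outputs of the pair up to slot $t+2$ determine its inputs up to slot $t$.

It remains to treat the end of the network. If $K$ is even, stage $K$ sends words of $\mathcal C$, and the destination recovers them by scaling and rounding. If $K$ is odd, the destination takes the place of stage $k+1$ with $\mu'=0$, and it rounds $y[t+1]-\mu y[t]=x[t]+\zeta[t]$. In both cases it then inverts the pairs one at a time and obtains $N-K$ messages. Letting $N\to\infty$ gives the rate $2\log Q\ge\log\rho-O(\epsilon)$. ∎

### B. An Entropy Inequality

When $Y-T$ is independent Gaussian noise and $T\to Y\to M$ is a Markov chain, the next lemma is a restatement of Courtade's inequality [13]. In our network the two relays of a stage feed back to each other, so this Markov chain fails. We therefore give a proof under a weaker hypothesis, using Rioul's method of transport and rotation [14].

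**Lemma 1.** Let $T,Y\in\mathbb C^d$ have finite second moments and $h(T,Y|M)>-\infty$. Suppose that, given $M=m$, their density has the form $\psi_m(\tau)\chi_m(y)e^{-\|y-\tau\|^2/\sigma^2}$ with $\psi_m,\chi_m>0$. Then, for all $\theta\in(0,1)$,
$$(1-\theta)I(T;Y|M)\ge\theta\big[h(Y|T,M)+h(T|Y,M)-2d\log(\pi e\sigma^2)\big]+dH_2(\theta).$$

*Proof:* Let $h_0=\frac12\log2\pi e$, and let $\Phi$ be the standard normal distribution function.

*Step 1.* Let $T$ be real, with a positive density, finite variance and finite entropy. Put $q(\tau)=\mathrm{Cov}(T,1\{T>\tau\})$. We claim that
$$\mathbb E\log q(T)\ge h(T)-2h_0.\tag{4}$$
Let $J$ be the quantile function of $T$, and let $J_0=\Phi^{-1}$. Then $\int_0^1\log J'=h(T)$ and $\int_0^1\log J_0'=h_0$. Hoeffding's covariance identity gives
$$q(J(u))=\int_0^1(\min\{u,v\}-uv)J'(v)\,dv.$$
For a standard normal variable, $q=\Phi'$. Hence the symmetric nonnegative kernel $L(u,v)=(\min\{u,v\}-uv)J_0'(u)J_0'(v)$ integrates to one in each variable. By Jensen's inequality,
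$$\log\big[q(J(u))J_0'(u)\big]\ge\int_0^1L(u,v)\log\frac{J'(v)}{J_0'(v)}\,dv.$$
Integrating over $u$ proves (4).

*Step 2.* Let $T,Y$ be real, with finite variances, finite joint entropy and a positive density $\psi(\tau)\chi(y)e^{\tau y}$. Let $p$ and $F$ be the density and distribution function of $Y$. Let $F_y$ and $q_y$ be the distribution function and the function of Step 1 for the law of $T$ given $Y=y$. These laws form an exponential family in $y$, so $\partial_yF_y(\tau)=-q_y(\tau)$.

The variables $G_1=\Phi^{-1}(F(Y))$ and $G_2=\Phi^{-1}(F_Y(T))$ are independent and standard normal. So $G=\sqrt{1-\theta}\,G_1-\sqrt\theta\,G_2$ is standard normal. For fixed $T$, it is a strictly increasing, locally absolutely continuous function of $Y$. A change of variables, the concavity of the logarithm and (4) give
$$\begin{aligned}
h_0\ge h(G|T)&=h(Y|T)+\mathbb E\log\left[\sqrt{1-\theta}\,\frac{p(Y)}{\Phi'(G_1)}+\sqrt\theta\,\frac{q_Y(T)}{\Phi'(G_2)}\right]\\
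&\ge h(Y|T)+(1-\theta)\big(h_0-h(Y)\big)+\theta\big(h(T|Y)-h_0\big)+\tfrac12H_2(\theta).
\end{aligned}$$
Equivalently,
$$(1-\theta)I(T;Y)\ge\theta\big[h(Y|T)+h(T|Y)-2h_0\big]+\tfrac12H_2(\theta).\tag{5}$$

*Step 3.* In the setting of the lemma, scale $T$ and $Y$ by $\sqrt2/\sigma$, and write $T_j,Y_j$ for their $2d$ real coordinates. The factor that couples $T$ and $Y$ becomes $\prod_je^{\tau_jy_j}$. Let
$$C_j=(M,Y_1,\ldots,Y_{j-1},T_{j+1},\ldots,T_{2d}).$$
Given $C_j$, the integrals over $\tau_1,\ldots,\tau_{j-1}$ and over $y_{j+1},\ldots,y_{2d}$ separate. So $(T_j,Y_j)$ has a conditional density of the form in Step 2, almost surely with finite variances and entropy. The chain rule gives
$$I(T;Y|M)\ge\sum_jI(T_j;Y_j|C_j),$$
$$h(Y|T,M)\le\sum_jh(Y_j|T_j,C_j),\qquad h(T|Y,M)\le\sum_jh(T_j|Y_j,C_j).$$
Now apply (5) given $C_j$, sum over $j$, and undo the scaling. ∎

### C. Proof of Theorem 2

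Fix any code. A signal without a slot index denotes the whole sequence. For $A\in\mathbb C^d$, we use the normalized quantities
$$\bar h(A|B)=\frac{h(A|B)-d\log\pi e}{nN},\qquad \bar I=\frac I{nN}.$$
Thus a full sequence of average power $P$ has $\bar h\le\log P$, with equality for white Gaussian noise. Let $R=\bar I(W;Y_{K+1})$. By Fano's inequality, it suffices to bound $R$.

Put $\nu=1/\epsilon+1-\epsilon$. We measure the input of hop $k$ at a fine and at a coarse resolution:
$$e_k=\bar h(f_kX_{k-1}+Z_k),\qquad \tilde e_k=\bar h(f_kX_{k-1}+\sqrt\nu\,Z_k).$$
The sequence $Z_k$ is independent of $X_{k-1}$. The sequence $Y_k$ is obtained from $f_kX_{k-1}+Z_k$ by adding, in each slot, a function of the earlier slots. This map is a volume-preserving bijection. Therefore $\bar h(Y_k)=e_k$, and data processing gives
$$R\le\bar I(W;f_kX_{k-1}+Z_k)\le e_k\le\tilde e_k\le\log\mathsf{SNR}_k+O(\epsilon).\tag{6}$$

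**Lemma 2.** If the interference is $\epsilon$-moderate, then for $2\le k\le K$,
$$2^{R-\tilde e_k}+\frac{2^{R+e_{k-1}-e_{k+1}+\tilde e_{k+1}}}{\mathsf{SNR}_{k-1}\mathsf{SNR}_{k+1}}\le1+O(\epsilon).\tag{7}$$

*Proof:* Write $Z_k=Z'+Z''$, with independent Gaussian parts of variances $\epsilon$ and $1-\epsilon$. Let $\tilde Z$ be a further independent Gaussian noise of variance $1/\epsilon$. Define
$$\Xi=f_kX_{k-1},\qquad U=g_kX_k+Z',\qquad V=f_{k+1}X_k+Z_{k+1},$$
$$T=\Xi+U,\qquad Y=Y_k=T+Z'',\qquad\tilde Y=Y+\tilde Z.$$
Number the two relays of stage $k$ by $i\in\{1,2\}$, and let $\bar i$ denote the other relay. A superscript $(i)$ restricts a sequence to the slots in which relay $i$ listens. Let
$$M_i=(\tilde Y^{(i)},U^{(\bar i)},V^{(\bar i)}),\qquad M=(M_1,M_2)=(\tilde Y,U,V).$$
So $M_i$ consists of noisy copies of what relay $i$ receives and sends. The three noises $\tilde Z,Z',Z_{k+1}$ in these copies have total normalized entropy $\log(1/\epsilon)+\log\epsilon+0=0$. In sums over $t$ below, $i$ denotes the relay that listens in slot $t$, and the index $<t$ restricts a sequence to earlier slots.

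*Step 1: product structure.* Generate the variables slot by slot and group the Gaussian factors by relay. Given $\Xi=\xi$, the density of $(Y,M)$ is then
$$\prod_{i=1}^2p_{Z''}\big(y^{(i)}-\xi^{(i)}-u^{(i)}\big)\,p_i\big(m_i\,|\,y^{(i)}\big),\tag{8}$$
where $p_i$ is a product of Gaussian densities whose means are functions of $y^{(i)}$.

Substitute $\tau^{(i)}=\xi^{(i)}+u^{(i)}$ for $u^{(i)}$, and integrate out $\Xi$ and all variables other than $(\tau^{(i)},y^{(i)},m_i)$. What remains is the $i$-th factor of (8) times a positive function of $(\tau^{(i)},m_i)$. So Lemma 1 applies to $(T^{(i)},Y^{(i)},M_i)$ with $\sigma^2=1-\epsilon$. The required entropies are finite because the powers are finite and every variable contains fresh Gaussian noise. Define
$$\ell=\sum_i\bar I(T^{(i)};Y^{(i)}|M_i),$$
$$\eta_Y=\sum_i\bar h(Y^{(i)}|T^{(i)},M_i),\qquad \eta_T=\sum_i\bar h(T^{(i)}|Y^{(i)},M_i).$$
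Adding the two instances of Lemma 1 gives $(1-\theta)\ell\ge\theta(\eta_Y+\eta_T)+H_2(\theta)$. Optimizing over $\theta$ yields
$$2^{-\ell}+2^{\eta_Y+\eta_T}\le1.\tag{9}$$

By (8), $Y^{(1)}$ and $Y^{(2)}$ are independent given $(\Xi,M)$, and the conditional law of $Y^{(i)}$ depends only on $(T^{(i)},M_i)$. Since $\bar h(Y,M|\Xi)=\log(1-\epsilon)$, we get
$$\eta_Y=\bar h(Y|\Xi,M)=\log(1-\epsilon)-\bar h(M|\Xi).\tag{10}$$

*Step 2: bound on $\eta_Y$.* By (6) and the Markov chain $W\to\Xi\to V$, we have $\bar I(\Xi;V)\ge R$. Also, $U-(g_k/f_{k+1})V$ has power at most $\epsilon+\epsilon^3$. Hence
$$\begin{aligned}\bar h(M|\Xi)&\le\bar h(V|\Xi)+\bar h(U|V)+\bar h(\tilde Y|U,\Xi)\\&\le e_{k+1}-R+\log(\epsilon+\epsilon^3)+\log\nu.\end{aligned}$$
With (10), this gives
$$\eta_Y\ge R-e_{k+1}-O(\epsilon).\tag{11}$$

*Step 3: bound on $\ell$.* From $R\le\bar I(\Xi;M)$ and (10),
$$\ell+R\le\sum_i\bar h(Y^{(i)}|M_i)+\bar h(M)-\log(1-\epsilon).\tag{12}$$
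The chain rule in time order, in which the three noise entropies sum to zero, gives
$$\sum_i\bar h(Y^{(i)},M_i)=\sum_t\bar h\big(Y[t]\,\big|\,Y^{(i)}_{<t},M_i^{<t}\big),$$
$$\sum_i\bar h(M_i)=\sum_t\bar h\big(\tilde Y[t]\,\big|\,M_i^{<t}\big)+\sum_t\bar h\big(U[t],V[t]\,\big|\,M_{\bar i}^{<t}\big).$$
Conditioning further on $Y^{(i)}_{<t}$ and $\tilde Z[t]$ shows that
$$\bar h(\tilde Y[t]\,|\,M_i^{<t})\ge\bar h(Y[t]\,|\,Y^{(i)}_{<t},M_i^{<t}).$$
Moreover, $M_{\bar i}^{<t}$ is a function of $(U_{<t},V_{<t},\tilde Y-U)$. Subtracting the two expansions therefore gives
$$\sum_i\bar h(Y^{(i)}|M_i)\le-\bar h(U,V\,|\,\tilde Y-U)=\bar h(\tilde Y-U)-\bar h(M).$$
Finally, $\tilde Y-U=\Xi+Z''+\tilde Z$ has normalized entropy $\tilde e_k$. So (12) yields
$$\ell\le\tilde e_k-R+O(\epsilon).\tag{13}$$

*Step 4: bound on $\eta_T$.* Conditioning on $\Xi^{(i)}$ gives
$$\eta_T\ge\sum_i\bar h(T^{(i)},Y^{(i)},M_i\,|\,\Xi^{(i)})-\sum_i\bar h(Y^{(i)},M_i\,|\,\Xi^{(i)}).$$
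The second sum is at most $\log(1+\mathsf{INR}_k)$. Indeed, $Y-\Xi$ has power at most $1+\mathsf{INR}_k$, and the noises in $M$ contribute at most zero.

Let $B_i^t=(\Xi^{(i)},Y^{(i)}_{<t},M_i^{<t})$. Given $\Xi^{(i)}$, the sequence $T^{(i)}$ is a translate of $U^{(i)}$. By the chain rule in time order, the first sum thus equals
$$\log(1-\epsilon)+\sum_t\bar h(U[t]\,|\,B_i^t,U_{<t})=\log(1-\epsilon)+\bar h(U)-\sum_t\bar I(B_i^t;U[t]\,|\,U_{<t}).$$

To bound the last sum, put $D_t=\bar I(B_1^t;B_2^t\,|\,U_{<t})$. The block $U[t]$ is generated from $B_{\bar i}^t$ and fresh noise, so
$$D_t=\bar I(B_i^t;B_{\bar i}^t,U[t]\,|\,U_{<t})=\bar I(B_i^t;U[t]\,|\,U_{<t})+\bar I(B_1^t;B_2^t\,|\,U_{<t+1}).$$
The last term equals $D_{t+1}$. This is because, for $j=1,2$, the new part of $B_j^{t+1}$ is generated from $(B_j^t,U[t])$ and its own independent noise. The sum therefore telescopes and is at most $D_1=\bar I(\Xi^{(1)};\Xi^{(2)})$. We obtain
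$$\eta_T\ge\bar h(U)-\bar I(\Xi^{(1)};\Xi^{(2)})-\log\mathsf{INR}_k-O(\epsilon).\tag{14}$$

Since $k\ge2$, the sequences $\Xi^{(1)}$ and $\Xi^{(2)}$ are sent by different relays of stage $k-1$. One is a function of the odd slots of $Y_{k-1}$, and the other is a function of the even slots. The power of $Y_{k-1}$ is at most $1+(|f_{k-1}|+|g_{k-1}|)^2$. Hence
$$\begin{aligned}\bar I(\Xi^{(1)};\Xi^{(2)})&\le\bar h(Y_{k-1}^{\rm odd})+\bar h(Y_{k-1}^{\rm even})-\bar h(Y_{k-1})\\&\le\log\mathsf{SNR}_{k-1}-e_{k-1}+O(\epsilon).\end{aligned}$$

Next, let $\tilde V=f_{k+1}X_k+\sqrt\nu Z_{k+1}$. Since $X_k$ is a function of $(\Xi,Z_k)$,
$$\bar h(U|\tilde V)\ge\bar h(U|\Xi,Z_k,Z_{k+1})=\bar h(Z'|Z_k)=\log\big(\epsilon(1-\epsilon)\big).$$
Subtracting $(f_{k+1}/g_k)U$ from $\tilde V$ shows that $\bar h(\tilde V|U)\le\log(\nu+\epsilon\,\mathsf{SNR}_{k+1}/\mathsf{INR}_k)$. Since $\mathsf{INR}_k\le\epsilon^3\mathsf{SNR}_{k+1}$, it follows that
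$$\bar h(U)=\bar h(\tilde V)+\bar h(U|\tilde V)-\bar h(\tilde V|U)\ge\tilde e_{k+1}+\log\frac{\mathsf{INR}_k}{\mathsf{SNR}_{k+1}}-O(\epsilon).$$
Thus (14) becomes
$$\eta_T\ge e_{k-1}+\tilde e_{k+1}-\log(\mathsf{SNR}_{k-1}\mathsf{SNR}_{k+1})-O(\epsilon).\tag{15}$$
Inserting (11), (13) and (15) into (9) proves the lemma. ∎

We now combine the stages. Put
$$w_k=\frac{\rho}{\mathsf{SNR}_k},\quad\Delta=R-\log\rho,\quad\kappa_k=\log\mathsf{SNR}_k-e_k,\quad s_k=\log\mathsf{SNR}_k-\tilde e_k.$$
The parity hypothesis gives $w_k+w_{k+1}=1$ and $w_{k+1}=w_{k-1}$. By (6),
$$-O(\epsilon)\le s_k\le\kappa_k\le-\log w_k-\Delta.\tag{16}$$
In this notation, (7) reads
$$w_k2^{\Delta+s_k}+w_{k+1}2^{\Delta-s_{k+1}+\kappa_{k+1}-\kappa_{k-1}}\le1+O(\epsilon).$$
By the convexity of the exponential,
$$\Delta+(w_ks_k-w_{k+1}s_{k+1})+(w_{k+1}\kappa_{k+1}-w_{k-1}\kappa_{k-1})\le O(\epsilon).$$
Both brackets telescope when we sum over $k=2,\ldots,K$ (an empty sum if $K=1$):
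$$(K-1)\Delta+w_2s_2+w_{K+1}(\kappa_{K+1}-s_{K+1})+w_K\kappa_K\le w_1\kappa_1+w_2\kappa_2+O(K\epsilon).$$
By (16), each of the last three terms on the left is at least $-O(\epsilon)$, and $w_1\kappa_1+w_2\kappa_2\le H_2(w_1)-\Delta$. Hence $K\Delta\le1+O(K\epsilon)$, which proves Theorem 2. ∎

### D. Proof of Theorem 3

For the converse, (6) gives $2^R\le(1+O(\epsilon))\min\{A_1,A_3\}$. In Lemma 2 with $k=2$, use $e_1\ge R$, $\tilde e_3\ge e_3$ and $\tilde e_2\le\log A_2+O(\epsilon)$. This gives
$$\frac{2^R}{A_2}+\frac{2^{2R}}{A_1A_3}\le1+O(\epsilon).$$
Hence $R\le\log\rho^*+O(\epsilon)$.

For achievability, we use the spare rate of both outer hops. The last hop uses a subcode whose interference, modulo a lattice, falls into few clusters. The first hop tells stage 1 which cluster comes next.

Fix $0<R<\log\rho^*$. We can choose $\sigma^2$ with
$$\frac{2^R}{A_1A_3}<\sigma^2<2^{-R}-\frac1{A_2}.$$
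We can then choose $d>0$ and $R_3$ such that
$$R+d<\log A_1,\qquad R<R_3<\log A_3,\qquad R_3+d+\log\sigma^2>0.\tag{17}$$

**Codebook generation:** Take $\Lambda_c\subset\Lambda$, respectively $1$-covering and $2^{-R}$-decodable, with Voronoi regions $\mathcal V_c$ and $\mathcal V$. The group $\mathbb G=\Lambda/\Lambda_c$ has $2^{nR+o(n)}$ elements.

Let $\omega=\mathsf{SNR}_2/A_2$ and $\zeta=(\omega-1)X+\omega Z/f_2$, where $X$ is uniform on $\mathcal V_c$ and $Z\sim\mathcal{CN}(0,I)$ is independent of $X$. Let $E\sim\mathcal{CN}(0,\sigma^2I)$ be independent of $\zeta$. The density of $X$ is at most $2^{o(n)}$ times the $\mathcal{CN}(0,I)$ density. So the density of $\zeta+E$ is at most $2^{o(n)}$ times a Gaussian density of variance $1/A_2+\sigma^2<2^{-R}$. Hence $\Pr(\zeta+E\notin\operatorname{int}\mathcal V)\to0$.

By Markov's inequality, there is a sequence $\delta_n\to0$ such that
$$\mathcal E=\{e\in\operatorname{int}\mathcal V:\ \Pr(\zeta+e\notin\operatorname{int}\mathcal V)\le\delta_n\}$$
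contains $E$ with probability tending to one. Such a set has volume at least $(\pi e\sigma^2)^n2^{-o(n)}$. It therefore occupies a fraction $\vartheta\ge(\sigma^22^R)^n2^{-o(n)}$ of the torus $\mathbb C^n/\Lambda$.

Take a code of rate $R_3$ for the last hop, with words of norm at most $\sqrt n$ and vanishing maximal error probability. Draw $\lceil2^{nd}\rceil$ independent points $u_j$ uniformly from $\mathcal V$. Call a codeword $c$ *covered* if $\omega(g_2/f_2)c\in u_j+\Lambda+\mathcal E$ for some $j$. Each word is covered with probability at least $\frac12\min\{1,2^{nd}\vartheta\}$. By (17), for large $n$, some choice of the points covers at least $|\mathbb G|$ words. Index $|\mathbb G|$ of these words by $m\in\mathbb G$, and write
$$\omega(g_2/f_2)\,c(m)=u_{j(m)}+\lambda(m)+e(m),\qquad\lambda(m)\in\Lambda,\quad e(m)\in\mathcal E.$$

**Encoding:** Let $w[2],w[3],\ldots\in\mathbb G$ be the messages. Set $w[1]=m[1]=0$ and
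$$m[t+1]=w[t]+\lambda(m[t])\quad\text{in }\mathbb G.$$
Let $D[t]$ be independent dithers, uniform on $\mathcal V_c$ and known to all nodes. In slot $t$:

- Stage 2 sends $c(m[t])$.
- Stage 1 sends $X_1[t]=\big(w[t]-u_{j(m[t])}+D[t]\big)\bmod\Lambda_c$.
- The source sends the pair $(w[t+1],j(m[t+1]))$ by dithered lattice DPC against $g_1X_1[t]$, which it can compute.

**Decoding:** Lattice DPC achieves every rate below $\log A_1$ for an arbitrary known interference sequence [18]. With a $1$-covering coarse lattice, its words have norm at most $\sqrt n$. Since $R+d<\log A_1$, the listening relay of stage 1 learns what it needs for the next slot.

The listening relay of stage 2 forms
$$\omega Y_2[t]/f_2-D[t]\equiv w[t]+\lambda(m[t])+e(m[t])+\zeta[t]\pmod{\Lambda_c}.$$
Because of the dither, $\zeta[t]$ is distributed as $\zeta$ and is independent of the messages. Rounding to $\Lambda$ therefore yields $m[t+1]$, except with probability at most $\delta_n$. The destination decodes each $m[t]$ and outputs $w[t]=m[t+1]-\lambda(m[t])$.

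For fixed $N$, a union bound over the first error shows that the error probability vanishes as $n\to\infty$. The power constraints hold for every value of the dithers, so the dithers can be fixed. Letting $N\to\infty$ gives the rate $R$. ∎

## IV. Rates for Equal Direct Gains

We now set $\mathsf{SNR}_k=\mathsf{SNR}$ for all $k$ and $\mathsf{INR}_k=\mathsf{SNR}^{\alpha_k}$, as in the numerical study of [1]. Let $\Gamma=\log(1+\mathsf{SNR})-C$.

**Corollary 1.** Fix $K$ and $\alpha_1,\ldots,\alpha_K\in(0,1)$, and let $\mathsf{SNR}\to\infty$. Then
$$1-\frac1K-o(1)\le\Gamma\le1+o(1),$$
and $\Gamma\to\log\phi$ if $K=2$. The $o(1)$ terms are uniform in $K$ and in the exponents, provided the exponents stay in a compact subinterval of $(0,1)$. For fixed $K$, the bound $\Gamma\le1+o(1)$ holds for all fixed positive exponents.

*Proof:* Here $\rho=\mathsf{SNR}/2$. If all $\alpha_k$ lie in $[c,1-c]$, the interference is $\epsilon$-moderate with $\epsilon=\mathsf{SNR}^{-c/3}$, and Theorems 1–3 apply.

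For the last claim, fix $\epsilon$, let $\mathsf{SNR}$ be large, and group the stages from left to right. Suppose that stage $k-1$ sends $b\,x[t]$ with $x[t]\in\mathcal C$.

If $\alpha_k<1$, pair stage $k$ with its successor. The proof in Section III-A uses only the lower bound in (1) for the second stage of a pair.

If $\alpha_k\ge1$, stage $k$ performs compute-and-forward on its own, as in [2]. Choose $b'$ with $1-\epsilon\le|b'|\le1$ such that $m=g_kb'/(f_kb)$ is an integer, taking $|b'|=|b|$ when $\alpha_k=1$. The relay rounds $Y_k[t]/(f_kb)$ to $x[t]+mx'[t]$ and takes its residue modulo $Q\Lambda$ as $x'[t+1]$. This map is again causally invertible. Finally, let $\epsilon\to0$. ∎

The next statement shows that the loss of the mixed scheme in long networks cannot be avoided by choosing other distributions in its rate region.

**Proposition 1.** Let all hops have the same $\mathsf{SNR}$, and let the interference be $\epsilon$-moderate. Let $r=(r_1+r_2)/2$ be a rate given by Theorem 1 or 2 of [1], with inputs of power at most one.

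(a) If a relay of stage $k$ performs DF, then $r\le\log\mathsf{SNR}-\frac12\log\mathsf{INR}_k+O(\epsilon)$.

(b) If all relays perform QMF, then $r\le\log(1+\mathsf{SNR}/(K+1))$ for the Gaussian choice in [1, Cor. 1].

(c) If all relays perform QMF and $\mathsf{SNR}$ is fixed, then $r\to0$ as $K\to\infty$, uniformly over input distributions and quantizers.

*Proof:* In single-letter notation, a relay of stage $k$ on path $i$ receives $Y=T+Z$, where $T=f_kX+g_kX'$ and $X,X'$ are independent. Let $r_{i,k}$ be the rate that this relay forwards. A DF relay preserves the rate. A QMF relay has
$$r_{i,k}=I(Y;\hat Y|X')=I(X;\hat Y|X')+I(Y;\hat Y|T)\ge r_{i,k-1}+I(Y;\hat Y|T).\tag{18}$$
So the rates are nondecreasing along each path.

(a) Let $U$ be the common part of $X'$. Under either theorem of [1], the constraints at the DF relay imply
$$\begin{aligned}r_1+r_2&\le I(U,X;Y)+I(X';f_{k+1}X'+Z|U)\\&=h(Y)-h(Z)+h(f_{k+1}X'+Z|U)-h(g_kX'+Z|U).\end{aligned}$$
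The first difference is at most $\log(1+\mathsf{SNR}+\mathsf{INR}_k)$. Replacing $Z$ by the stronger noise $(f_{k+1}/g_k)Z$ in the third term shows that the second difference is at most $\log(\mathsf{SNR}/\mathsf{INR}_k)$.

(b) The recursion in [1, Cor. 1] solves to $1+1/(2^r-1)=(1+1/\mathsf{SNR})^{K+1}$, and the right side is at least $1+(K+1)/\mathsf{SNR}$.

(c) By (18), some relay on path $i$ has
$$I(Y;\hat Y|T)\le\eta:=\frac{\log(1+\mathsf{SNR})}{K}.$$
At this relay, $r_i\le I(T;\hat Y)$ and $\mathbb E|T|^2\le2\,\mathsf{SNR}$. By Markov's inequality, there is a point $\tau$ with $|\tau|^2\le6\,\mathsf{SNR}$ and
$$\int p_Z(y-\tau)\,D\big(P_{\hat Y|Y=y}\,\big\|\,P_{\hat Y|T=\tau}\big)\,dy\le3\eta.$$
Fix $L>0$, and let $B=1\{|Y|>L\}$ and $p=\Pr(B=1)$. The density of $Y$ is at most $1/\pi$. On $|y|\le L$ it is therefore at most $c_Lp_Z(y-\tau)$, where $c_L$ depends only on $L$ and $\mathsf{SNR}$. Hence
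$$\begin{aligned}I(T;\hat Y)&\le H_2(p)+(1-p)I(Y;\hat Y|B=0)+p\,I(T;Y|B=1)\\&\le H_2(p)+3c_L\eta+p\log\frac{e\,\mathbb E|Y|^2}{p^2}.\end{aligned}$$
The last term uses two bounds. The maximum entropy bound gives $h(Y|B=1)\le\log(\pi e\,\mathbb E|Y|^2/p)$. The bound $p_Z\le1/\pi$ and Jensen's inequality give $h(Y|T,B=1)\ge\log(\pi p)$. Since $p\le(1+2\,\mathsf{SNR})/L^2$, letting $K\to\infty$ and then $L\to\infty$ proves the claim. ∎

For fixed $K$ and exponents in $(0,1)$, Theorem 1 thus gains $\log\frac{K+1}2$ bits at high SNR over the Gaussian rate of [1]. For $K=2$, Theorem 3 gains $\log(3/\phi)\approx0.89$ bits, and no scheme gains more. Theorem 3 also applies at finite SNR. At 20 dB it gives 5.96 bits for all interference levels, compared with 5.09 bits for optimized QMF and 6.66 bits for the cut-set bound.

## V. Conclusion

For Gaussian channels with the alternating schedule, equal direct gains and moderate interference, we determined the high-SNR cost of replacing full-duplex relays by pairs of half-duplex relays in two cases. It is $\log\frac{1+\sqrt5}2$ bits for three hops, and it tends to one bit as the number of hops grows. For each fixed $K\ge3$, our bounds leave an interval of width $1/K$. We have not determined the capacity when the interference is comparable to the noise or to the signal, and our results do not cover the general discrete memoryless model of [1].
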